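# Optimal limit on the stability gained by synapses that share itinerant receptors at quasi-equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quasi-equilibrium model of Sekimoto and Triller, scaffold proteins come from a reservoir while the number of membrane receptors is fixed. We determine how much this constraint can prolong postsynaptic structure. We consider any number of dissimilar zones on a well-mixed membrane, obeying detailed balance and coupled only by the conservation of $k$ receptor species. Let $B_i$ be the greatest height of the free energy of zone $i$ above its convex envelope. We prove that the relaxation time is at most a prefactor times the exponential of the sum of the $k+1$ largest $B_i$. For a fixed number of species, the prefactor is polynomial in the zone capacity and in the largest one-molecule Boltzmann factor. It does not depend on the number of zones. With one receptor species and one scaffold species, and a free energy convex in the scaffold number, sharing can at most square the longest single-zone relaxation time, up to the same kind of prefactor. For every $k$ we construct synapses, with specially chosen interactions, that attain the exponent at large capacity.

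## I. Introduction – Biological background and problem

A postsynaptic density outlives the molecules that compose it. Sekimoto and Triller [1] explained this by reciprocal stabilization: receptors and scaffold proteins, neither of which condenses alone, together undergo a discontinuous localization transition. Their model has one synaptic and one extrasynaptic zone. Scaffolds are exchanged with the cytoplasm, and receptors are conserved.

They also point out that real synapses contain several receptor species and pass receptors to one another. They find that conservation is not needed for the transition to exist, but they do not calculate its effect on the lifetime. That effect could be large. If a synapse can dissolve only while others absorb its receptors, several barriers must be crossed at once. One might hope that a neuron gains more stability the more synapses it couples in this way.

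We show where this improvement stops. With $k$ conserved species, the Arrhenius exponent contains at most $k+1$ single-zone terms, however many zones there are. All $k+1$ terms can be needed.

Earlier synaptic models treat the persistence of receptor clusters [2,3] or competition for a common pool [4]. The closest rigorous results concern conservative spin systems. The Holley–Stroock comparison [5] with a convexified system costs the sum of *all* single-site terms. Landim, Panizo and Yau [6], Caputo [7], Menz and Otto [8], and Barthe and Milman [9] obtained bounds uniform in the number of sites, for real-valued spins with one conservation law. To our knowledge, the optimal dependence on barrier height has not been determined for such systems, even with one conservation law. We determine it for bounded molecule numbers, allowing dissimilar sites and several conserved species.

## II. Physical interpretation

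### A. Conservation makes synapses switch together

Suppose that synapse $i$ takes up a vector $\xi_i\in\mathbb R^k$ of receptors when it localizes. A set of synapses can change without drawing on the rest of the membrane only if its vectors are linearly dependent. Any $k+1$ vectors are dependent, whereas $k$ generic vectors are not. This suggests that $k+1$ synapses, and no more, can be forced onto their barriers simultaneously. The same count underlies the Shapley–Folkman lemma and its use in static optimization [10,11].

### B. From energetics to kinetics

The count does not bound a relaxation time, for two reasons. First, there are exponentially many configurations, and their low-energy paths could all pass through one entropic bottleneck. Second, at phase coexistence the prescribed receptor totals can be exponentially improbable at every choice of chemical potentials. Comparison with independent synapses then loses extra barriers.

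Appendix A overcomes both difficulties at a cost polynomial in the number of zones. Appendix B removes the dependence on that number.

## III. Mesoscopic model and relaxation time

### A. Zones and variables

There are $n$ zones and $d$ molecular species. The first $k$ species are receptors, and the others are scaffolds ($0\le k\le d$). A zone is a synapse or a patch of extrasynaptic membrane. Its state is the vector of molecule numbers

$$x_i=(r_i,s_i)\in X_i=\prod_{a=1}^d\{0,\dots,M_{ia}\},\qquad 1\le M_{ia}\le M .$$

The receptor totals $b\in\mathbb Z^k$ are fixed. The state space is $\Omega=\{x:\sum_i r_i=b\}$, assumed nonempty.

### B. Free energy and its defect

We set $k_BT=1$. The free energy is $G(x)=\sum_iG_i(x_i)$, and the equilibrium law is $\nu\propto e^{-G}$ on $\Omega$. The functions $G_i$ are arbitrary. Let $L$ bound the change of any $G_i$ when one molecule is added, and put

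$$K=(M+1)e^L .$$

The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

For one scaffold species, the form used in [1] extends to $G_i=M\,g_i(r_i/M,s_i/M)$, where

$$g_i(\rho,\sigma)=\sum_{a=1}^k\big[\eta(\rho_a)+\rho_a v_{ia}(\sigma)\big]+\eta(\sigma)+U_i(\sigma).\tag{1}$$

Here $\eta(\rho)=\rho\ln\rho+(1-\rho)\ln(1-\rho)$, and $U_i$ includes the linear terms due to the cytoplasm and the trans-synaptic signal. For fixed smooth $U_i$ and $v_{ia}$ we have $L=\ln M+O(1)$, so $K=O(M^2)$.

Let $\hat G_i$ be the largest convex function on the real box that lies below $G_i$ on $X_i$. This is the Maxwell construction. The *defect* of zone $i$ is

$$B_i=\max_{X_i}\,(G_i-\hat G_i).$$

For a one-dimensional double well that is convex outside its wells, this is the barrier at coexistence. It is unchanged by chemical potentials and by the signal. Order the defects as $B_{(1)}\ge B_{(2)}\ge\cdots$, padding with zeros, and write

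$$\mathcal B=B_{(1)}+\dots+B_{(k+1)} .$$

### C. Kinetics

There are two kinds of move $x\to x'$.

- One scaffold molecule enters or leaves a zone, at rate $\tau^{-1}\min\{1,e^{G(x)-G(x')}\}$.
- One receptor passes from a zone to any other zone, at the same rate divided by $n-1$.

Other reversible rates within a factor $K^C$ of these change only our prefactors. Writing $w(x,x')$ for the rates, put

$$\mathcal E(f)=\tfrac12\sum_{x,x'}\nu(x)w(x,x')\,[f(x)-f(x')]^2 .$$

The *relaxation time* $T$ is the least constant such that $\operatorname{Var}_\nu f\le T\,\mathcal E(f)$ for all $f$.

The *lifetime* of a set $A$ of states is its mean stationary sojourn time, $\nu(A)/\mathcal E(1_A)$. Every set with $\nu(A)\le1/2$ has lifetime at most $2T$. Thus $T$ limits any memory with two distinguishable states.

## IV. Results: Limit of collective stabilization

### A. Effect of $k$ conservation laws

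**Theorem 1.** *In the model of Sec. III, for every $n$, every $b$ and all free energies $G_i$,*

$$T\le\tau K^C\exp\big(B_{(1)}+\dots+B_{(k+1)}\big).\tag{2}$$

The proof is in Appendices A and B.

### B. Effect of a single receptor pool

For one receptor species, the defects can be replaced by times measured on single zones. Place zone $i$ alone in contact with a receptor reservoir. Its free energy is then $G_i-\mu r_i$, and both species enter and leave with attempt time $\tau$. Let $T_i$ be its largest relaxation time over $|\mu|\le L$. Let $T_{(1)}\ge T_{(2)}$ be the two largest values among all zones, extrasynaptic ones included.

**Theorem 2.** *Let $k=1$, $d=2$ and $n\ge2$. Suppose each $G_i(r,s)$ is convex in $s$ at fixed $r$. Then*

$$\frac T\tau\le K^C\,\frac{T_{(1)}}\tau\,\frac{T_{(2)}}\tau .\tag{3}$$

The proof is in Appendices A.3 and B.

The convexity assumption expresses reciprocity: scaffolds have no transition when receptors are held fixed. It holds for the main parameters of [1]. There $U''\ge-2.3$, while $v=-6(1-e^{-2\sigma-\sigma^2})$ is convex on $[0,1]$ and $\eta''\ge4$.

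### C. Synapses that reach the limit

**Theorem 3.** *Fix $k\ge1$, an integer $N$ with $2^N>(N+1)^{k(k+1)/2}$, and $n\ge N$. For every sufficiently small $\beta>0$ there are densities of the form (1), for $N$ synaptic and $n-N$ extrasynaptic zones, with the following properties. They hold whenever $M$ is a multiple of $16N^{k-1}$, for suitable $b$ and a constant $C'$ independent of $M$.*

1. *Every $g_i$ is convex in $\sigma$ at fixed $\rho$.*
2. *Each synapse has defect exactly $B=\beta M$, and the other zones have defect zero.*
3. *At least $2^N/(N+1)^{k(k+1)/2}$ disjoint sets of states each have lifetime at least $\tau M^{-C'}e^{(k+1)B}$.*

*Consequently $\ln(T/\tau)=(k+1)B+O(\ln M)$.*

*Proof.* For $i\le N$ let $\xi_i=(1,i,\dots,i^{k-1})$. Any $k$ of these vectors are independent. By compactness there is $\iota\in(0,1/4)$ with the following property:

$$\|y\|_\infty=\tfrac14\ \text{ and }\ \#\{i:|y_i|\ge\iota\}\le k\quad\Longrightarrow\quad\Big\|\sum_i y_i\xi_i\Big\|_\infty\ge\iota .\tag{4}$$

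Otherwise a limit as $\iota\to0$ would give a linear relation among at most $k$ of the vectors.

*Construction.* Choose a smooth $W:[0,1]\to[0,1]$ that vanishes at $1/4$ and $3/4$ and equals 1 at distance at least $\iota$ from both.

Choose a convex $\Phi\ge0$ that vanishes on $[1/8,7/8]$ and such that $\Phi-\eta$ is smooth. For example, take $\Phi''=\chi\eta''$, where $\chi\ge0$ is a smooth cutoff equal to 0 on that interval and to 1 near the endpoints.

Put $\kappa=1/(4N^{k-1})$ and $p_{ia}(\sigma)=\frac14+\kappa\,i^{a-1}\sigma\in[\frac14,\frac12]$. Write

$$D(\rho\|p)=\eta(\rho)-\rho\ln\frac p{1-p}-\ln(1-p)$$

for the binary relative entropy. For the synapses set

$$g_i=\sum_aD\big(\rho_a\,\|\,p_{ia}(\sigma)\big)+\Phi(\sigma)+\beta W(\sigma).$$

For the other zones set $p_{ia}\equiv\frac14$ and $g_i=\sum_aD(\rho_a\|\frac14)+D(\sigma\|\frac12)$. All these densities are nonnegative and have the form (1). At a synapse, $v_{ia}=-\ln[p_{ia}/(1-p_{ia})]$ is decreasing and convex, as in [1].

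*Property 1.* At a synapse the term $a=1$ has second $\sigma$-derivative at least $\kappa^2$. The other relative entropies and $\Phi$ are convex. It suffices to take $\beta\max|W''|\le\kappa^2$.

*Property 2.* Relative entropy is jointly convex, so $g_i-\beta W$ is convex and $B_i\le\beta M$. Along the line $\rho=p_i(\sigma)$, the density $g_i$ vanishes at $\sigma=1/4$ and $3/4$, and equals $\beta$ at $\sigma=1/2$. These are lattice points, so $B_i=\beta M$. The extrasynaptic densities are convex.

*Property 3.* For $u\in\{\frac14,\frac34\}^N$, the vector $\sum_iu_i\xi_i$ takes at most $\prod_{a\le k}(n_a+1)\le(N+1)^{k(k+1)/2}$ values, where $n_a=N^a$. Let $\mathcal U$ be a largest set of vectors $u$ sharing one value. Then

$$b_a=M\Big[\sum_{i\le N}p_{ia}(u_i)+\frac{n-N}4\Big]$$

is the same integer for all $u\in\mathcal U$. The sets

$$A_u=\{x\in\Omega:|\sigma_i-u_i|<\tfrac14\text{ for all }i\le N\}$$

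are disjoint, and each contains a state with $G=0$.

A move out of $A_u$ lands at a state with $\|y\|_\infty=1/4$, where $y_i=\sigma_i-u_i$. If $k+1$ coordinates have $|y_i|\ge\iota$, the terms $W$ give $G\ge(k+1)\beta M$.

Otherwise (4) and conservation give a species $a$ with

$$\Big|\sum_{i\le n}[\rho_{ia}-p_{ia}(\sigma_i)]\Big|\ge\kappa\iota .$$

Since $D(\rho\|p)\ge2(\rho-p)^2$, this implies $G\ge2M\kappa^2\iota^2/n$. For small $\beta$ this is again at least $(k+1)\beta M$.

Let $Z$ be the partition function. There are at most $(M+1)^{dn}$ states, each with total jump rate $O(1/\tau)$. By detailed balance, the flux out of $A_u$ is at most $M^{C'}e^{-(k+1)B}/(\tau Z)$. Since $\nu(A_u)\ge1/Z$, property 3 follows.

Finally, $|\mathcal U|\ge2$, so some $A_u$ has probability at most $1/2$. This bounds $T$ from below, and Theorem 1 bounds it from above. ∎

For $k=1$, apply Theorem 1 to a single zone with no conserved species. It gives $T_i\le\tau M^{C'}e^{B}$, so the example also attains (3) up to a power of $M$.

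The molecules in the example remain itinerant. Receptors fill at most half of all sites, so a receptor always has room in some other zone. If the departing molecule is chosen uniformly, its mean dwell time is at most $\tau M^{C'}$.

## V. Discussion

### A. Summary and relation to other theories

The worst-case exponent of the relaxation time is the sum of the $k+1$ largest defects. The bound is uniform in the number of zones, like those of [6–9], and its exponent is optimal. Our variables are discrete and bounded, so it does not contain those results on unbounded spins.

Several ingredients are borrowed. Bounding relaxation by paths through hybrids of configurations goes back to Jerrum and Sinclair [12]. Morris and Sinclair [13] developed it under linear constraints. The recursion of Appendix B is that of Carlen, Carvalho and Loss [14], which Caputo combined with local limit estimates [7,15]. The set $\mathcal U$ is a power-sum code of the kind studied by Varshamov [16].

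### B. Implications of the results

*a. Additional synapses do not add terms to the exponent.* Beyond $k+1$ bistable zones, more partners cannot raise the bound unless they have larger defects. Scaffold species supplied by the cytoplasm do not add terms either.

*b. A passive pool contributes nothing to the exponent.* If only one zone has a nonconvex free energy, then $T\le\tau K^Ce^{B_{(1)}}$, whatever $k$ is.

*c. Receptor species can act as parity checks.* In Theorem 3, $N$ synapses store at least $N-\frac12k(k+1)\log_2(N+1)$ bits behind a barrier $(k+1)B$. For fixed $k$, this protection costs only logarithmically many bits.

### C. Future problems

The constant $C$ has not been optimized. The theorems determine exponents and do not give useful numbers for a synapse with fifty receptors.

The example uses a specially shaped $U_i$, and $\beta$ must be small in terms of $n$. We have not determined the gain for the quartic $U$ of [1], or at fixed $\beta$ as $n$ grows.

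Conservation is also only approximate. If receptors are recycled reversibly in every zone, with attempt time $\tau_{\rm cyc}\ge\tau$, then Theorem 1 with $k=0$ gives $T\le\tau_{\rm cyc}K^Ce^{B_{(1)}}$. Recycling that breaks detailed balance is not covered.

## Appendix A. Technical notes: a given number of zones

### A.1 Paths with few patterns

Let $\Lambda=\{*,0,\dots,k\}$. Given vectors $a_i^j\in\mathbb R^k$ for $i\le n$ and $j\in\Lambda$, define the polytope

$$Q=\Big\{t\ge0:\ \sum_jt_{ij}=1\text{ for all }i,\quad\sum_{i,j}t_{ij}a_i^j=b\Big\}.$$

The *pattern* of $t$ is the list of sets $J_i=\{j:t_{ij}>0\}$. Its *excess* is $\sum_i(|J_i|-1)$. Zone $i$ is *mixed* if $|J_i|>1$.

**Lemma 1.** *There is a family $\mathcal F$ of at most $2^{k+2}(2n)^{4(k+1)}$ patterns of excess at most $k+1$, depending only on $n$ and $k$, with the following property.*

*Suppose that $\sum_ia_i^*=b$, and that $b$ lies in the convex hull of the vectors $\sum_ia_i^j$, $0\le j\le k$. Let $t^*$ be the point with all $t_{i*}=1$. Then a continuous path in $Q$, with all its patterns in $\mathcal F$, joins $t^*$ to a point $t^\circ$. This point has all $t^\circ_{i*}=0$ and does not depend on the $a_i^*$.*

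*Proof.* Bisect $\{1,\dots,n\}$ repeatedly, keeping singletons. This gives partitions into blocks at levels $\ell=0,\dots,\lceil\log_2n\rceil$. Let $Q_\ell$ consist of the points of $Q$ whose rows are constant on each block of level $\ell$. At that level we record one row and one set per block.

If there are $q$ blocks, $Q_\ell$ is defined by nonnegativity and $q+k$ equations. A point on an edge therefore has at most $q+k+1$ positive coordinates, so its excess is at most $k+1$.

Let $\mathcal F_0$ contain all nonempty subsets of $\Lambda$. Let $\mathcal F_{\ell+1}$ contain all patterns of excess at most $k+1$ obtained from a member of $\mathcal F_\ell$ by giving each block a nonempty subset of its parent's set. Only mixed parents allow a choice, and their sets have total size at most $2(k+1)$. Hence $|\mathcal F_{\ell+1}|\le16^{k+1}|\mathcal F_\ell|$. The family $\mathcal F$ at the last level has the stated size.

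Let $t^\circ_0$ be the lexicographically first vertex of the face $t_*=0$ of $Q_0$. This face is nonempty by hypothesis. Let $t^\circ_{\ell+1}$ be the first vertex of the face of $Q_{\ell+1}$ supported within the support of $t^\circ_\ell$. These choices do not involve the $a_i^*$.

We construct by induction an edge path in $Q_\ell$ from $t^*$ to $t_\ell^\circ$, with patterns in $\mathcal F_\ell$. At level 0, use the connectedness of the graph of a polytope.

Given the path at level $\ell$, replace each vertex $u$ by a vertex $u'$ of $Q_{\ell+1}$ supported within the support of $u$. Use $t^*$ and $t^\circ_{\ell+1}$ at the ends. For consecutive vertices $u,v$, the points of $Q_{\ell+1}$ supported within the support of $(u+v)/2$ form a face containing $u'$ and $v'$. Join them along edges of that face. All resulting patterns lie in $\mathcal F_{\ell+1}$. ∎

### A.2 Bound on the relaxation time

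**Proposition 2.** $T\le\tau(nK)^Ce^{\mathcal B}$.

*Proof.* First, $\hat G_i$ is $L$-Lipschitz in the $\ell^1$ norm. Write $\hat G_i(z)=E\,G_i(Y)$ for a lattice-valued $Y$ with mean $z$. To shift one coordinate of the mean by $h$, move that coordinate of $Y$ to the appropriate end of its range with a suitable probability. This changes $E\,G_i(Y)$ by at most $L|h|$.

*Step 1: reference configurations.* Let $Z(c)$ be the partition function at receptor totals $c$. There are at most $(nM+1)^k$ possible totals.

Take an affine function supporting the polyhedral concave envelope of $\ln Z$ at $b$. It gives $\lambda\in\mathbb R^k$ such that $b$ is in the convex hull of the maximizers of $Z(c)e^{\lambda\cdot c}$. By Carathéodory's theorem, $k+1$ maximizers $c^0,\dots,c^k$ suffice, with repetitions allowed.

Let $P=\bigotimes_iP_i$, where $P_i\propto e^{-G_i+\lambda\cdot r_i}$. Each total $c^j$ has $P$-probability at least $(nM+1)^{-k}$. Put $\zeta=P(\Omega)$, so that $\nu=P/\zeta$ on $\Omega$. We will need no lower bound on $\zeta$.

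Draw independently $y^*\sim\nu$ and $y^j\sim P(\,\cdot\mid\sum_i r_i=c^j)$ for $0\le j\le k$. Their joint law is pointwise at most

$$(nK)^C\,\zeta^{-1}P^{\otimes(k+2)}.\tag{A1}$$

Apply Lemma 1 with $a_i^j$ the receptor part of $y_i^j$, and put $z_i(t)=\sum_jt_{ij}y_i^j$. A *rounding* of $z(t)$ is a state of $\Omega$ obtained by taking a floor or a ceiling in each coordinate. One exists because the totals are integers. Let $R$ be the random set of all roundings along the path. Then $|R|\le|\mathcal F|(M+1)^{d(k+1)}$.

*Step 2: probability of visiting a state.* We claim that for every $x\in\Omega$,

$$\Pr(x\in R)\le(nK)^Ce^{\mathcal B}\,\nu(x).\tag{A2}$$

Suppose $x$ rounds $z(t)$. Let $J$ be the pattern of $t$ and $I$ its set of mixed zones, so $|I|\le k+1$. For $i\notin I$,

$$y_i^j=x_i,\qquad\text{where }J_i=\{j\}.\tag{A3}$$

For $i\in I$, the Lipschitz bound and convexity give

$$G_i(x_i)\le B_i+dL+\sum_jt_{ij}G_i(y_i^j).$$

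The states $x$ and $z(t)$ have the same receptor totals over $I$, so the terms in $\lambda$ cancel on summation. Using also $P_i(y)^{t_{ij}}\ge P_i(y)$, we obtain

$$\prod_{i\in I}\prod_{j\in J_i}P_i(y_i^j)\le K^Ce^{\mathcal B}\prod_{i\in I}P_i(x_i).\tag{A4}$$

For fixed $x$ and $J$, conditions (A3) and (A4) do not involve $t$, and they concern disjoint entries $y_i^j$. Under $P^{\otimes(k+2)}$, condition (A3) has probability $\prod_{i\notin I}P_i(x_i)$. The entries in (A4) have at most $(M+1)^{2d(k+1)}$ joint values, and (A4) itself bounds the probability of each admissible value.

Both conditions therefore hold with probability at most $K^Ce^{\mathcal B}P(x)$. Summing over $J\in\mathcal F$ and using (A1) proves (A2).

*Step 3: molecular moves.* Sample the path so that consecutive points $z(t)$ are within $\ell^1$ distance 1, and round them. Consecutive roundings are within distance $D_0=2d(k+1)+1$. They can be joined by allowed moves that decrease their distance: adjust a scaffold number, or move a receptor from a zone with a surplus to one with a deficit.

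Let $R^+$ be the set of states within distance $D_0$ of $R$. A ball of this radius has at most $(2nd+1)^{D_0}$ states, whose weights are within a factor $e^{D_0L}$ of the weight of its center. Thus $|R^+|\le(nK)^C$, and (A2) also holds for $R^+$.

Let $h$ be the lexicographically first rounding of $z(t^\circ)$. It is independent of $y^*$, and a self-avoiding path of allowed moves in $R^+$ joins $y^*$ to it. By Cauchy–Schwarz,

$$\operatorname{Var}_\nu f\le E[f(y^*)-f(h)]^2\le(nK)^C\sum_{x\to x'}\Pr(x\in R^+)\,[f(x)-f(x')]^2 .$$

Every allowed move has rate at least $e^{-2L}/(n\tau)$. Together with (A2) for $R^+$, this proves the proposition. ∎

### A.3 One receptor species

We prove (3) with $(nK)^C$ in place of $K^C$. Let $F_i(r)=-\ln\sum_se^{-G_i(r,s)}$. Its increments are at most $L$ in modulus. Denote its defect by $B_i'$. We first show that

$$e^{B_i'}\le K^C\,T_i/\tau .\tag{A5}$$

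If $B_i'=0$, this holds because the total jump rate of a single zone is at most $4/\tau$.

Otherwise the defect is attained at some $r_0$ between consecutive contact points $r_-<r_+$ of $F_i$ with its envelope. Let $\mu$ be the slope of their chord, so $|\mu|\le L$. At this chemical potential, $r_-$ and $r_+$ are most probable receptor numbers, and $r_0$ has probability at most $e^{-B_i'}$. The indicator of $r\ge r_0$ has variance at least $(M+1)^{-2}$ and Dirichlet form at most $e^{-B_i'}/\tau$. This proves (A5).

Given $r=(r_1,\dots,r_n)$, the scaffold numbers are independent. By convexity, each has a unimodal law $q$. For such a law, $q_uq_v\le\min(q_m,q_{m+1})$ whenever $u\le m<v$. Telescoping gives

$$\operatorname{Var}_qf\le(M+1)^3\sum_m\min(q_m,q_{m+1})\,[f(m+1)-f(m)]^2 .$$

By tensorization of variance,

$$E\operatorname{Var}(f\mid r)\le\tau K^C\mathcal E(f).\tag{A6}$$

Put $\bar f(r)=E[f\mid r]$. The law of $r$ is that of our model with $d=k=1$ and free energies $F_i$. Proposition 2 gives

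$$\operatorname{Var}\bar f\le(nK)^Ce^{B'_{(1)}+B'_{(2)}}\sum_{r\to r'}\nu(r)\,[\bar f(r)-\bar f(r')]^2 .$$

For neighboring $r$ and $r'$, the conditional laws of $s$ agree within a factor $e^{4L}$. Hence

$$[\bar f(r)-\bar f(r')]^2\le3\operatorname{Var}(f|r)+3E\big[(f(r,s)-f(r',s))^2\,\big|\,r\big]+3e^{4L}\operatorname{Var}(f|r').$$

Each $r$ has fewer than $n^2$ neighbors, and $\nu(r)\le e^{2L}\nu(r')$. Sum the last inequality and use (A5), (A6) and $\operatorname{Var}f=\operatorname{Var}\bar f+E\operatorname{Var}(f|r)$. This gives the claim. ∎

## Appendix B. Effect of the number of zones

**Lemma 3.** *There are $C_0,\delta>0$, depending only on $d$, such that for $n\ge K^{C_0}$, every $b$ and all functions $\phi_i:X_i\to\mathbb R$,*

$$\operatorname{Var}_\nu\sum_i\phi_i(x_i)\le(1+n^{-\delta})\sum_i\operatorname{Var}_\nu\phi_i .$$

### B.1 Proof of Theorems 1 and 2

Take $n\ge K^{C_0}\ge3$ and $\phi_i=E[f\mid x_i]$. Then $\sum_i\operatorname{Var}\phi_i=\operatorname{Cov}(f,\sum_i\phi_i)$. By Cauchy–Schwarz and Lemma 3, this sum is at most $(1+n^{-\delta})\operatorname{Var}f$.

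Let $T'$ be the largest relaxation time of a subsystem of $n-1$ zones, over all totals. Then

$$(n-1-n^{-\delta})\operatorname{Var}f\le\sum_iE\operatorname{Var}(f\mid x_i)\le(n-1)\,T'\,\mathcal E(f).$$

For the second inequality, a scaffold move occurs in $n-1$ subsystems. A receptor move occurs in $n-2$ subsystems, each time with rate factor $1/(n-2)$.

Iterate until fewer than $K^{C_0}$ zones remain. The product $\prod_{n\ge3}[1-n^{-\delta}/(n-1)]^{-1}$ is finite. Deleting zones increases neither $\mathcal B$ nor $T_{(1)}T_{(2)}$. Appendix A now gives both theorems. ∎

### B.2 Proof of Lemma 3

Write $X\lesssim Y$ for $X\le K^CY$. The symbol $\varepsilon$ denotes varying quantities with $|\varepsilon|\lesssim n^{-c}$, where $c>0$ depends only on $d$. For large enough $C_0$, each one below is at most $1/2$ and at most $n^{-\delta}$ in modulus.

*Step 1: rare and common species.* Exchanging molecules with vacancies if necessary, assume that each receptor species fills at most half its total capacity.

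Among the $k+1$ values $\gamma=10^{-1},\dots,10^{-k-1}$, choose one such that no $b_a$ lies in $(n^\gamma,n^{10\gamma})$. Call species $a$ *rare* if $b_a\le n^\gamma$, and *common* otherwise. Let $\omega_i$ and $u_i$ be the vectors of rare and common counts in zone $i$. There are $m\le kn^\gamma$ rare molecules. From now on the vector $b$ contains only the common totals, and $S=\sum_iu_i$.

Let $q_i^{\omega_i}\propto e^{-G_i+\lambda\cdot u_i}$ be the law of zone $i$ with its rare counts fixed. Choose $\lambda$ so that $S$ has mean $b$ under $\bigotimes_iq_i^0$. This is possible because $b$ is interior to the box of totals.

Put $z_a=e^{\lambda_a}$. Given all other coordinates, successive probabilities of $u_{ia}$ have ratios in $[z_ae^{-L},z_ae^L]$. The mean number of vacancies in a zone is therefore at most $Me^L/z_a$. There are at least $n/2$ vacancies in total, so $z_a\lesssim1$. The same ratios then give

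$$z_a\lesssim Eu_{ia}\le Eu_{ia}^2\lesssim z_a .$$

Hence $z_a$ and $b_a/n$ agree within a factor $K^C$.

*Step 2: common species.* Fix $\omega$ and let $q=\bigotimes_iq_i^{\omega_i}$. Then $\nu(\,\cdot\mid\omega)=q(\,\cdot\mid S=b)$. Define

$$\bar u_i=u_i-E_qu_i,\qquad\varphi_i(\theta)=E_qe^{\mathrm i\theta\cdot\bar u_i},\qquad\|\theta\|^2=\sum_ab_a\theta_a^2 .$$

For $\theta$ with coordinates in $[-\pi,\pi]$,

$$|\theta\cdot\bar u_i|\lesssim n^{-5\gamma}\|\theta\|,\qquad E_q(\theta\cdot\bar u_i)^2\lesssim\frac{\|\theta\|^2}n,\qquad|\varphi_i(\theta)|\le e^{-\|\theta\|^2/(K^Cn)}.\tag{B1}$$

The first two bounds follow from Step 1. For the third, take $a$ maximizing $b_a\theta_a^2$ and condition on all other coordinates. The most probable value of $u_{ia}$ and one of its neighbors have probabilities whose product is $\gtrsim z_a$. The squared modulus of the conditional characteristic function is thus at most $1-K^{-C}z_a(1-\cos\theta_a)$.

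Let $V_i(\theta)$ be the variance of $\theta\cdot u_i$ under $q_i^0$. Expanding the last bound of (B1) at zero shows that $V_i\gtrsim\|\theta\|^2/n$. Define the Gaussian $\psi=\prod_ie^{-V_i/2}$, which does not depend on $\omega$.

If $\omega_i=0$, Taylor expansion gives

$$|\varphi_i-e^{-V_i/2}|\lesssim n^{-1-5\gamma}\|\theta\|^3+n^{-2}\|\theta\|^4 .$$

For every zone, both $\varphi_i$ and $e^{-V_i/2}$ are within $K^C\|\theta\|^2/n$ of 1. At most $m$ zones have $\omega_i\ne0$, so $\Delta=E_qS-b$ satisfies $|\theta\cdot\Delta|\lesssim n^{-4\gamma}\|\theta\|$. Telescoping the products gives, for any set $I$ of at most two zones,

$$\Big|e^{\mathrm i\theta\cdot\Delta}\prod_{l\notin I}\varphi_l-\psi\Big|\le\varepsilon\,(1+\|\theta\|)^4e^{-\|\theta\|^2/K^C}.\tag{B2}$$

The same estimate holds with $\Delta+\bar u_i$ in place of $\Delta$.

Let $\zeta_0=\int\psi$, where integrals are over all real $\theta$ with measure $\prod_ad\theta_a/2\pi$. For $0\le p\le8$, rescaling gives

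$$\int(1+\|\theta\|)^pe^{-\|\theta\|^2/K^C}\lesssim\prod_ab_a^{-1/2}\lesssim\zeta_0 .$$

Outside the Fourier cube we have $\|\theta\|\ge n^{5\gamma}$. That region therefore contributes only $\varepsilon\zeta_0$ to $\int(1+\|\theta\|)^2\psi$. Fourier inversion now yields, uniformly in $\omega$, $i$ and $x_i$,

$$q(S=b)=(1+\varepsilon)\zeta_0,\qquad\nu(x_i\mid\omega)=(1+\varepsilon)\,q_i^{\omega_i}(x_i).\tag{B3}$$

Split $\phi_i=f_i+h_i(\omega_i)$, where $h_i(\omega_i)$ is the mean of $\phi_i$ under $q_i^{\omega_i}$. Adding a constant to $\phi_i$, assume $h_i(0)=0$. Put

$$\alpha_i^2=E_qf_i^2,\qquad V=\sum_i\alpha_i^2,\qquad c_i=E_q[f_i\bar u_i].$$

By (B1),

$$\big|E_q[f_ie^{\mathrm i\theta\cdot\bar u_i}]-\mathrm i\,\theta\cdot c_i\big|\le\varepsilon\,\frac{\alpha_i\|\theta\|^2}{\sqrt n}.$$

Both terms on the left have modulus $\lesssim\alpha_i\|\theta\|/\sqrt n$. Use Fourier inversion, (B2) and $\sum_i\alpha_i\le\sqrt{nV}$ to obtain

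$$E_q\Big[\sum_if_i;\,S=b\Big]=\int\mathrm i\Big(\theta\cdot\sum_ic_i\Big)\psi+\varepsilon\zeta_0\sqrt V,$$

$$E_q\Big[\sum_{i\ne j}f_if_j;\,S=b\Big]=-\int\Big(\theta\cdot\sum_ic_i\Big)^2\psi+\varepsilon\zeta_0V .$$

In the second formula, the added diagonal terms total $\lesssim V\|\theta\|^2/n$ and are absorbed in the error.

The first integral vanishes by symmetry, and the leading term of the second formula is nonpositive. With $F=\sum_if_i$ and $V_\omega=\sum_iE_\nu[f_i^2\mid\omega]$, Eq. (B3) gives

$$|E_\nu[F\mid\omega]|\le\varepsilon\sqrt{V_\omega},\qquad E_\nu[F^2\mid\omega]\le(1+\varepsilon)V_\omega .\tag{B4}$$

If there are no common species, (B3) and (B4) follow directly from independence.

*Step 3: rare species.* Expectations are now under $\nu$. Let $|\omega_j|$ be the number of rare molecules in zone $j$, and call the zone *crowded* if $|\omega_j|\ge2$.

A rare molecule in zone $j$ can be moved to any of at least $n/2$ zones free of rare molecules, avoiding a specified zone $i\neq j$. The weight falls by at most a factor $e^{2L}$, and each resulting state has at most $m$ preimages. Therefore

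$$\nu(|\omega_j|\ge t)\lesssim\frac mn\,\nu(|\omega_j|\ge t-1),\qquad t=1,2,$$

and the same holds conditionally on $\omega_i$. In particular $\nu(\omega_j\neq0)\le\varepsilon$. The expected number of crowded zones is $\lesssim m^2/n$, and so is the expected number of crowded zones other than $i$ given $\omega_i$. Note that $m^3/n\le\varepsilon$.

Write $H=\sum_ih_i=H'+H''$, separating singly occupied from crowded zones. Split $\sum_iEh_i^2=A'+A''$ in the same way. Let $\mathcal N$ be the event that no zone is crowded.

By (B3), the law of $\omega$ is proportional to $(1+\varepsilon)\prod_iw_i(\omega_i)$, where $w_i(\omega_i)$ is the ratio of the normalizing constants of $q_i^{\omega_i}$ and $q_i^0$. For one molecule of species $a$, $w_i(e_a)\in[e^{-L},e^L]$.

For comparison, place the $m$ molecules independently, sending one of species $a$ to zone $i$ with probability proportional to $w_i(e_a)$. A collision has probability $\lesssim m^2/n$, even given the position of one molecule. Both laws thus give $\mathcal N$ probability $1-\varepsilon$, and on $\mathcal N$ they agree within a factor $1+\varepsilon$.

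Under independent placement, sum the values $h_i(e_a)$ over the molecules. This sum equals $H$ on $\mathcal N$. Its terms are independent, and by the conditional collision bound their second moments total at most $(1+\varepsilon)A'$. If $\bar H$ is its mean, then

$$E[(H-\bar H)^2;\mathcal N]\le(1+\varepsilon)A',\qquad\bar H^2\le2mA'.$$

Cauchy–Schwarz and the bounds on crowded zones give

$$E[(H'-\bar H)^2;\mathcal N^c]\lesssim\frac{m^3}nA',\qquad E(H'')^2\le(1+\varepsilon)A''.$$

For the last inequality, bound $(H'')^2$ by the number of crowded zones times the sum of their $h_i^2$, and condition each term on $\omega_i$. Combining these estimates,

$$E(H-\bar H)^2\le(1+\varepsilon)\sum_iEh_i^2 .\tag{B5}$$

*Step 4: conclusion.* Since $H$ is a function of $\omega$, Eqs. (B4) and (B5) give

$$\operatorname{Var}\sum_i\phi_i\le E(F+H-\bar H)^2\le(1+\varepsilon)\sum_i(Ef_i^2+Eh_i^2).$$

By (B3), $|E[f_i\mid\omega]|\le\varepsilon\,E[f_i^2\mid\omega]^{1/2}$. Also $(Eh_i)^2\le\nu(\omega_i\ne0)\,Eh_i^2\le\varepsilon\,Eh_i^2$. Hence

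$$\operatorname{Var}\phi_i\ge(1-\varepsilon)(Ef_i^2+Eh_i^2),$$

which completes the proof. ∎

## Appendix C. Note for biological readers

Synapses that draw on a fixed stock of receptors can protect one another, because a change at one must be balanced elsewhere. In the passive model studied here, the protection has a ceiling. With one kind of receptor, spontaneous rearrangement never has to overcome more than the resistance of two synapses at once. Each additional conserved kind raises this number by one. Reaching the ceiling in our example requires synapses with different receptor compositions, but it does not require any receptor to be immobile.
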